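\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathAlphabet\mathbfcal{OMS}{cmsy}{b}{n}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
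\newcommand{\bS}{\mathbf S}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bSig}{\bm\Sigma}\newcommand{\bOm}{\bm\Omega}
\newcommand{\bDel}{\bm\Delta}
\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}

\title{Subspace transfer from one observation per sample:\\ the exact design threshold for the functional Tucker decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional Tucker decomposition moves a subspace from one sampling domain to another. It is normally fitted to samples that are followed across many design points. We show that one noisy observation per sample is enough, and we determine how many design points this takes. For a generic core of size $q\times r\times s$, in an explicit range of ranks, the marginal second moments at $p$ design points determine the model, up to a common rotation and signs, if and only if
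\[
(p-s)(rq-s)>(p-1)\tbinom q2 .
\]
The core and the functional factor are both unknown, and any design in general position works. We also prove a completion theorem for tensors with one observed fiber per sample, give a polynomial-time recovery algorithm for larger designs, and show that the subspace can be estimated on the whole continuum at the rate of univariate nonparametric regression.
\end{abstract}

\section{Introduction}

Many multiway datasets have one mode for samples, one for features, and one that discretizes a continuum such as time or wavelength. Functional tensor decompositions represent the last mode by functions \cite{HSZ,LKZW,TKZ}. Steidle, De Jonghe and Ishteva \cite{SDI} introduced a functional Tucker decomposition (FTD) for \emph{subspace transfer}: the subspace describing a class is learned on one set of design points and used on another. Their error bound takes the core and the discrete factors as known, and every sample is measured at every design point. They name unaligned sampling, missing data and the selection of design points as open questions.

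The extreme form of unaligned sampling is that each sample is measured once. This happens when measuring destroys the specimen, when a study is cross-sectional, or when each spectral band is recorded on a different batch of objects. We call such data \emph{unpaired}. They lie outside the usual theory. Sparse functional data analysis estimates a covariance from pairs of measurements of one sample \cite{YMW}, and covariance completion needs a region around the diagonal \cite{DP,WP}. With one observation time per sample, the minimax risk over a smoothness class does not even tend to zero \cite[Proposition 5.2]{Bel}. Factor models with varying loadings \cite{HN,FD,HRS} can be fitted to unpaired data, but their target is the covariance at each single point. Criteria for finite or unique tensor completion \cite{AAW,SD} do not apply either, since the observed fibers split into groups that share neither a sample nor a design point.

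Here we prove that the Tucker structure replaces the missing pairing. Let $q$, $r$ and $s$ be the ranks of the sample, feature and functional modes. In the range of Assumption~\ref{ass}, our main result (Theorem~\ref{thm:main}) states that exactly
\begin{equation}\label{eq:pstar}
p^*=s+1+\left\lfloor\frac{(s-1)g}{rq-s-g}\right\rfloor,\qquad g=\binom q2,
\end{equation}
design points are needed. Even fully paired data need $s$ points to reveal $s$ functional components. Losing the pairing thus costs a single extra point if $rq>s(g+1)$, and at most $(s+2)/3$ extra points throughout the range. The remaining theorems remove the assumption of a common population, give an algorithm, and bound the transfer error with all factors unknown.

The closest earlier results concern matrices known up to orthogonal transformations. Xiao et al.\ \cite{Xiao} align rotated shapes from an unknown linear shape model by factorizing a matrix of rank $qs$. In our notation this needs $r\ge qs$, whereas our range reaches down to $r=2q+3s/q$. PARAFAC2 \cite{KBB} is the analogous problem with a diagonal core, for which Harshman and Lundy \cite{HL} proved uniqueness from $\binom{s+3}{4}$ slices. Bendory, Dym, Edidin and Suresh \cite{BDES} show that a dimension count guarantees recovery from Gram matrices when the signal lies in a \emph{generic linear image} of a semialgebraic set. The set of Tucker tensors is not generic in this sense, and the work lies in showing that the count is nevertheless exact. For this we bound the dimension of a product of two matrix spaces by shortening and puncturing them, a technique borrowed from the study of products of linear codes \cite{Ran,MZ}.

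Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} evaluates the threshold in examples. The proofs are in Appendices~\ref{app:suff}--\ref{app:err}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Functional Tucker decomposition}

We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. An FTD $\mathbfcal T=[\![\mathbfcal G;\bA,\bB,\widetilde{\mathbf C}]\!]$ consists of a core $\mathbfcal G\in\RR^{q\times r\times s}$, a score matrix $\bA\in\RR^{m\times q}$ with rows $\ba_i\T$, a feature factor $\bB\in\RR^{n\times r}$, and a quasimatrix $\widetilde{\mathbf C}$ of $s$ functions on a compact interval. The vector of their values at $x$ is $\bc(x)\in\RR^s$. In \cite{SDI} these functions lie in a reproducing kernel Hilbert space (RKHS).

Let $\bG_\gamma=\mathbfcal G(:,:,\gamma)\T\in\RR^{r\times q}$ and $\bG(\bc)=\sum_\gamma c_\gamma\bG_\gamma$. Then
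\[
\mathbfcal T(i,:,x)=\bD(x)\ba_i,\qquad \bD(x):=\bB\,\bG(\bc(x))\in\RR^{n\times q}.
\]
We call $\bD$ the \emph{dictionary}. The class subspace on a finite domain $\tilde I$ is the column space of the matrix obtained by stacking the $\bD(x)$, $x\in\tilde I$. Subspace transfer therefore amounts to knowing $\bD$ up to one constant right factor.

For a design $I=\{x_1,\dots,x_p\}$ put $\bc_j=\bc(x_j)$ and $\bD_j=\bD(x_j)$. The \emph{rank} of a tuple of matrices is the dimension of their linear span, that is, the mode-$3$ rank of the tensor they form. The tuple $(\bD_j)_{j\in[p]}$ has rank at most $s$.

\subsection{Generic properties}

A property is \emph{generic} if it holds outside a semialgebraic set of lower dimension, and so on an open set of full measure. We use the basic dimension theory of semialgebraic sets \cite{BCR}. In particular, such a set of dimension $d$ contains a smooth manifold of dimension $d$, and if all nonempty fibers of a semialgebraic map have the same dimension, this is the difference between the dimensions of domain and image.

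\section{Functional Tucker decomposition from unpaired samples}\label{sec:main}

\subsection{Setup}

Sample $i$ is assigned to a single design point $x_{j(i)}$, and we observe
\[
\mathbf t_i=\bD_{j(i)}\ba_i+\bm\varepsilon_i\in\RR^n .
\]
The scores $\ba_i$ are independent draws from one population, independent of the assignment. Their second moment is invertible, and we normalize it to $\bI_q$ by changing the core. The noise is centered and independent, with known covariance. The data then give access to
\[
\bSig(x)=\bD(x)\bD(x)\T
\]
at the design points. For centered Gaussian scores and noise, the matrices $\bSig_j=\bSig(x_j)$ determine the law of the data, so nothing else can be learned.

Each $\bSig_j$ fixes $\bD_j$ only up to an orthogonal right factor of its own. The class subspace, and the unobserved cross moments $\bD_j\bD_l\T$, depend on how these factors are aligned. We call $(\bD_j)$ \emph{identifiable} if every tuple $(\bD'_j)$ of $n\times q$ matrices that has rank at most $s$ and satisfies $\bD'_j(\bD'_j)\T=\bSig_j$ is of the form
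\[
\bD'_j=\epsilon_j\bD_j\bQ,\qquad \bQ\in O(q),\quad \epsilon_j\in\{\pm1\}.
\]
The matrix $\bQ$ does not affect the subspace. The signs cannot be seen in second moments, and are removed by continuity in Section~\ref{sec:err}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item The ranks satisfy $q,s\ge2$ and $rq\ge s+2q^2+\min\{2s,\sqrt{sqg}\}$.
\item Any $s$ of the vectors $\bc_1,\dots,\bc_p$ are linearly independent.
\item The factor $\bB$ has orthonormal columns.
\end{enumerate}
\end{assumption}

Condition (A) holds whenever $r\ge2q+3s/q$. For fixed $q$ and growing $r$, it allows $s$ up to $(1-o(1))rq$, where $rq$ is the largest possible functional rank. Condition (B) holds for all distinct design points if the functions form a Chebyshev system. It holds for almost every design if they are linearly independent and analytic, because each of the relevant determinants is then a nonzero analytic function. This covers the Gaussian RKHS. Condition (C) is a normalization and is in force throughout.

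\subsection{Number of design points}

\begin{theorem}[Design threshold]\label{thm:main}
Let (A) hold and define $p^*$ by \eqref{eq:pstar}, so that $p\ge p^*$ is equivalent to
\begin{equation}\label{eq:count}
(p-s)(rq-s)>(p-1)g .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $p\ge p^*$, then for all $\bc_1,\dots,\bc_p$ satisfying (B), the tuple $(\bD_j)$ is identifiable for a generic core.
\item If $2\le p<p^*$, then $(\bD_j)$ is not identifiable for generic $(\mathbfcal G,\bc_1,\dots,\bc_p)$.
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:count} is the codimension of the rank constraint, and the right side is the dimension of the unknown alignments. Uniqueness in (i) is global, and the competing tuple need not be generic or smooth. The exceptional set of cores depends on the $\bc_j$. When the two sides of \eqref{eq:count} are equal, counting dimensions is inconclusive, and we obtain a second solution from a parity argument.

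If the groups measured at different points come from different populations, only the column spaces of the $\bD_j$ remain informative. These still suffice, up to one scalar gain per design point.

\begin{theorem}[Completion from one fiber per sample]\label{thm:compl}
Let $q,s\ge2$ and let (B) hold. Suppose that
\[
p>s\ \text{ and }\ r\ge\frac{p(p-1)q}{s(p-s)}+\frac pq,
\qquad\text{or}\qquad
p\ge2s\ \text{ and }\ r\ge4q+\frac{2s}q .
\]
For a generic core, every tuple $(\bD'_j)$ of $n\times q$ matrices of rank at most $s$, in which $\bD'_j$ has the column space of $\bD_j$, equals $(\lambda_j\bD_j\bQ)$ with $\lambda_j\neq0$ and $\bQ$ invertible.

Consequently, suppose that only the fibers $\mathbfcal T(i,:,x_{j(i)})$ are observed, and that the scores assigned to each design point span $\RR^q$. Then every completion $\mathbfcal T'\in\RR^{m\times n\times p}$ with mode-$1$ rank at most $q$ and mode-$3$ rank at most $s$ has the form
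\[
\mathbfcal T'(i,:,j)=\frac{\lambda_j}{\lambda_{j(i)}}\,\mathbfcal T(i,:,x_j).
\]
\end{theorem}

All tensors of this form are completions with the stated ranks, so the theorem describes the whole solution set.

\subsection{Algorithm}

Algorithm~\ref{alg} uses only linear algebra. It first recovers the vectors $\bc_j$, up to scale and a common linear map, from the quadratic equations satisfied by the $\bSig_j$. Aligning the slices is then a linear problem. Its number of design points is the dimension of the space of quartic forms in $s$ variables, the same number as in \cite{HL}.

\begin{algorithm}[ht]
\caption{Dictionary from marginal second moments}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bSig_1,\dots,\bSig_p$
\ENSURE $(\epsilon_j\bD_j\bQ)_{j\in[p]}$ for some $\bQ\in O(q)$ and signs $\epsilon_j$
\STATE $\cW\gets\spn\{\bSig_1,\dots,\bSig_p\}$
\STATE $\Phi\gets$ space of symmetric bilinear forms $\phi$ on $\cW$ with $\phi(\bSig_j,\bSig_j)=0$ for all $j$
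\STATE $\cW_j\gets\{\bS\in\cW:\phi(\bSig_j,\bS)=0\text{ for all }\phi\in\Phi\}$ for $j\in[p]$
\STATE $\bH_1\gets\bSig_1$, and $\bH_j\gets$ a nonzero element of $\cW_1\cap\cW_j$ for $j\ge2$
\STATE Factor $\bSig_j=\bF_j\bF_j\T$ with $\bF_j\in\RR^{n\times q}$
\STATE Find $\bE_j\in\RR^{q\times q}$ with $\bE_1=\bI_q$ such that $\sum_jz_j\bF_j\bE_j=0$ whenever $\sum_jz_j\bH_j=0$
\RETURN $(\sqrt q\,\bF_j\bE_j/\|\bE_j\|)_{j\in[p]}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-time recovery]\label{thm:alg}
Let $s\ge2$, $r\ge\max\{s,2q\}$ and $p\ge\binom{s+3}4$. For generic $(\mathbfcal G,\bc_1,\dots,\bc_p)$, Algorithm~\ref{alg} is correct. Its number of arithmetic operations and square roots is polynomial in $n$ and $p$.
\end{theorem}

\subsection{Transfer error}\label{sec:err}

Let $\widehat\bSig(x)$ be any estimate of $\bSig(x)$ on the interval. Put $\delta(x)=\|\widehat\bSig(x)-\bSig(x)\|$ and $\delta_I=\max_{x\in I}\delta(x)$. We estimate the dictionary in three steps.
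\begin{enumerate}
\item Minimize $\sum_j\|\bE_j\bE_j\T-\widehat\bSig(x_j)\|^2$ over tuples $(\bE_j)$ of $n\times q$ matrices of rank at most $s$. Let $\widehat\cL$ be the span of a minimizing tuple.
\item For each $x$, let $\widehat\bD(x)$ minimize $\|\bE\bE\T-\widehat\bSig(x)\|$ over $\bE\in\widehat\cL$.
\item Fix a partition $z_0<z_1<\cdots$ of the interval. From left to right, choose the sign of $\widehat\bD(x)$ for $x\in(z_l,z_{l+1}]$ so that $\langle\widehat\bD(x),\widehat\bD(z_l)\rangle\ge0$.
\end{enumerate}

\begin{theorem}[Unpaired transfer bound]\label{thm:err}
Let Assumption~\ref{ass} hold with $p\ge p^*$ and $rq>2s+g$, and let $\bc$ be continuous and nowhere zero. For a generic core there is a constant $\kappa$, depending on $\mathbfcal G$, $\bc$ and $I$, with the following property. If $\sup_x\delta(x)$ and the mesh of the partition are at most $1/\kappa$, then there is one $\bQ\in O(q)$ such that
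\[
\|\widehat\bD(x)\bQ-\bD(x)\|\le\kappa\,(\delta_I+\delta(x))\qquad\text{for all }x .
\]
In particular, the stacked dictionary on any transfer domain $\tilde I$ has error at most $2\kappa|\tilde I|^{1/2}\max_{I\cup\tilde I}\delta$.
\end{theorem}

The bound reduces subspace transfer to ordinary regression of $\mathbf t_i\mathbf t_i\T$ on the observation point. For example, fix a Gaussian model in which $\bc$ is H\"older of order $\alpha$. Divide half of the $m$ samples equally among the design points, so that sample moments give $\delta_I=O_P(m^{-1/2})$. Observe each other sample at one uniformly random point and use local polynomial regression, which is uniformly consistent and has $L^2$ error $O_P(m^{-\alpha/(2\alpha+1)})$ \cite{Stone}. By Theorem~\ref{thm:err}, the dictionary has an $L^2$ error of the same order. This is the optimal rate for univariate regression, the problem that would remain if the scores, the core and $\bB$ were all known.

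\section{Examples}\label{sec:ex}

Table~\ref{tab} evaluates \eqref{eq:pstar} at ranks used in the three experiments of \cite{SDI}, with the two feature modes merged. Condition (A) holds in each case. In the last two cases $r<qs$, so a factorization of rank $qs$ is not available. The table concerns generic models with these ranks; we have not run experiments on the datasets.

\begin{table}[ht]
\centering
\caption{Design thresholds at the ranks of \cite{SDI}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Experiment & $(q,r,s)$ & Paired points used in \cite{SDI} & Unpaired threshold $p^*$\\
\midrule
Digits & $(10,25,2)$ & 13 & 3\\
Taxi trips & $(5,15,5)$ & 12 & 6\\
Hyperspectral images & $(7,25,14)$ & 56 & 16\\
\bottomrule
\end{tabular}
\end{table}

The boundary case also occurs. For $(q,r,s)=(2,14,14)$ and $p=15$, both sides of \eqref{eq:count} equal $14$. A generic model then has a second alignment, and a sixteenth design point removes it.

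\section{Conclusions}

A generic FTD, and hence the subspace it transfers, can be learned although no sample is observed twice. Under condition (A), the number of design points required is exactly \eqref{eq:pstar}, and general position is the only requirement on their placement.

Three questions remain open. We have not determined the threshold outside condition (A), in particular for $r\le2q$. Algorithm~\ref{alg} needs of order $s^4$ design points, and we know no efficient method that reaches $p^*$ throughout the range. Finally, the constant $\kappa$ is not explicit, and minimizing it would give a criterion for choosing among the identifiable designs.

\appendix

\section{Uniqueness above the threshold}\label{app:suff}

We prove Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:compl} together, and refer to them as the \emph{orthogonal case} and the \emph{linear case}. There are three steps.
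\begin{enumerate}[label=(\roman*)]
\item We sort the false alignments by the number $rk$ of linear conditions that they impose on the core.
\item We bound the codimension of each class from below by the dimension of a product of two matrix spaces.
\item We estimate this product by removing one design point at a time. Each class turns out to have dimension less than $rk$.
\end{enumerate}

\subsection{Setup}

Write $p=s+t$ with $t\ge1$. Let $\cC\subset\RR^p$ be the column space of the matrix with rows $\bc_j\T$. Condition (B) gives:
\begin{equation}\label{eq:mds}
\text{a vector in $\cC$ with $s$ zero entries, or in $\cC^\perp$ with $t$ zero entries, is zero.}
\end{equation}
Let $\Gamma=O(q)$ in the orthogonal case and $\Gamma=\{\bR\in\RR^{q\times q}:|\det\bR|=1\}$ in the linear case. For a generic core, each $\bD_j$ has full column rank. After a common right multiplication, and in the linear case a rescaling of each member, a competing tuple is $(\bD_j\bR_j)$ with $\bR_1=\bI$ and $\bR_j\in\Gamma$. We must show that $\bR_j=\pm\bI$ for all $j$. The factor $\bB$ does not affect ranks and can be dropped.

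For a subspace $\cE\subset\RR^p$, let $\cE^q$ be the space of $p\times q$ matrices with columns in $\cE$, and let $\bP_\cE$ be the orthogonal projector onto $\cE$. Matrices $\bX,\bY\in\RR^{p\times q}$ have rows $\bx_j\T,\by_j\T$. For a tuple $\bR=(\bR_j)$, let $\bX\star\bR$ be the matrix with rows $\bx_j\T\bR_j$.

For $h\in[r]$, let $\bX^{(h)}$ be the matrix whose $j$th row is row $h$ of $\bG(\bc_j)$. The map $\mathbfcal G\mapsto(\bX^{(h)})_h$ is a linear isomorphism onto $(\cC^q)^r$. The competing tuple has rank at most $s$ exactly when all $\bX^{(h)}\star\bR$ lie in $\cE^q$ for some $\cE$ in the Grassmannian $\Gr(s,p)$. Put
\[
\cP=\{\bI\}\times\Gamma^{p-1}\times\Gr(s,p),\qquad N=\dim\cP=(p-1)\dim\Gamma+st,
\]
and for $\omega=(\bR,\cE)\in\cP$ define the linear map
\[
M_\omega:\cC^q\to(\cE^\perp)^q,\qquad M_\omega\bX=(\bI-\bP_\cE)(\bX\star\bR).
\]
Let $\cP_k$ be the semialgebraic set on which $M_\omega$ has rank $k$. For $\omega\in\cP_k$, the cores with $M_\omega\bX^{(h)}=0$ for all $h$ form a subspace of codimension $rk$. Hence, if
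\begin{equation}\label{eq:goal}
\dim\cP_k<rk\qquad\text{for all }k\ge1,
\end{equation}
then a generic core admits only competitors from $\cP_0$. These are trivial.

\begin{lemma}\label{lem:zero}
If $(\bR,\cE)\in\cP_0$, then $\bR_j=\pm\bI$ for all $j$.
\end{lemma}
\begin{proof}
First, a diagonal matrix that maps $\cC$ into itself is scalar. Given two indices, choose a nonzero vector of $\cC$ vanishing at $s-1$ other indices. By \eqref{eq:mds}, it has no further zeros and is unique up to scale. It is therefore an eigenvector of the diagonal matrix, and the two diagonal entries agree.

Now $M_\omega=0$ gives $\cC^q\star\bR=\cE^q$. This space is invariant under right multiplication by any $\bE\in\RR^{q\times q}$. So $\cC^q$ is invariant under $\bX\mapsto\bX\star(\bR_j\bE\bR_j^{-1})_j$. Apply the first paragraph to each entry of these matrices. It follows that $\bR_j\bE\bR_j^{-1}$ does not depend on $j$, and so equals $\bE$. Thus $\bR_j$ is scalar.
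\end{proof}

\subsection{Tangent spaces of the rank strata}

For $a,b\ge1$, an \emph{$(a,b)$-pair} consists of subspaces $U,V\subset\RR^{(a+b)\times q}$ such that an element of $U$ with $a$ zero rows is zero, and an element of $V$ with $b$ zero rows is zero. Let $\bx\circ\by=\bx\by\T-\by\bx\T$ in the orthogonal case and $\bx\circ\by=\bx\by\T$ in the linear case. Define
\[
\beta(\bX,\bY)=\big((\bx_j\circ\by_j)_j,\ \bY\bX\T\big),\qquad
\rho(U,V)=\dim\spn\{\beta(\bX,\bY):\bX\in U,\ \bY\in V\}.
\]

\begin{lemma}\label{lem:tangent}
If $\cP_k$ is nonempty, there is an $(s,t)$-pair with $\dim U=sq-k$, $\dim V=tq-k$ and $\dim\cP_k\le N-\rho(U,V)$.
\end{lemma}
\begin{proof}
Choose $\omega=(\bR,\cE)$ on a smooth manifold of top dimension in $\cP_k$. Let $U=(\ker M_\omega)\star\bR\subset\cE^q$, and let $V$ be the orthogonal complement of the image of $M_\omega$ in $(\cE^\perp)^q$. The dimensions are as stated. Every $\bY\in V$ is orthogonal to $\cC^q\star\bR$, so $\bY\star(\bR_j\T)_j\in(\cC^\perp)^q$. By \eqref{eq:mds}, $(U,V)$ is an $(s,t)$-pair.

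A tangent vector to $\cP$ at $\omega$ is a pair $(\bOm,\bDel)$. Here $\dot\bR_j=\bR_j\bOm_j$ with $\bOm_j$ in the Lie algebra of $\Gamma$ and $\bOm_1=0$, and $\bDel=\dot\bP_\cE\bP_\cE$ is an arbitrary map from $\cE$ to $\cE^\perp$. Along a smooth curve in $\cP_k$ the kernel has constant dimension. So each $\bX\in U$ extends to a smooth curve $\bX=\bX_0\star\bR$ with $\bX_0\in\cC^q$ and $\bP_\cE\bX=\bX$. Differentiate the last identity and take the inner product with $\bY\in V$. Since $\bP_\cE\bY=0$ and $\bY\perp\dot\bX_0\star\bR$, we get
\begin{equation}\label{eq:ell}
\ell_{\bX,\bY}(\bOm,\bDel):=\sum_j\bx_j\T\bOm_j\by_j-\langle\bY\bX\T,\bDel\rangle=0 .
\end{equation}

It remains to show that these functionals span a space of dimension at least $\rho(U,V)$. Suppose a sum of them vanishes on the whole tangent space of $\cP$. Each $\bY\bX\T$ maps $\cE$ to $\cE^\perp$ and vanishes on $\cE^\perp$, so the corresponding sum of the $\bY\bX\T$ is zero. Let $\bS_j$ be the corresponding sum of the $\bx_j\by_j\T$. It is orthogonal to the Lie algebra for $j\ge2$. The same holds for $j=1$, because $\bX\T\bY=0$ gives $\sum_j\bS_j=0$. In the orthogonal case $\bS_j$ is thus symmetric. In the linear case it is scalar, and its trace is a diagonal entry of the sum of the $\bY\bX\T$, so $\bS_j=0$. In both cases the corresponding sum of the $\beta(\bX,\bY)$ vanishes.
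\end{proof}

\subsection{Removing one design point at a time}

Consider an $(a,b)$-pair and a row index $j$. Let $U_j=\{\bx_j:\bX\in U\}$ and $V_j=\{\by_j:\bY\in V\}$, with dimensions $u$ and $v$.

A \emph{$U$-step at $j$} replaces $U$ by $\{\bX\in U:\bx_j=0\}$ and then deletes row $j$ from both spaces. It lowers $\dim U$ by $u$. It preserves $\dim V$, since at least $b$ rows remain. For $a\ge2$ the result is an $(a-1,b)$-pair. A \emph{$V$-step} is defined symmetrically for $b\ge2$.

A \emph{peeling} is a sequence of steps leading to a $(1,1)$-pair, followed by a last $U$-step. After this step $a=0$, $U=0$ and $\rho=0$. A peeling has $a+b-1$ steps, and $(u_l,v_l)$ denotes the value of $(u,v)$ at step $l$. Define
\[
w(u,v)=uv-\binom{\min\{u,v\}+1}2\ \text{ (orthogonal case)},\qquad
w(u,v)=uv-1\ \text{ (linear case)},
\]
and
\[
\Psi_1=\frac{b\dim U+a\dim V}q-ab,\qquad
\Psi_2=\frac{(\dim U-a(q-1))\dim V}q .
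\]

\begin{lemma}\label{lem:peel}
Every peeling satisfies $\rho(U,V)\ge\sum_lw(u_l,v_l)+\max\{0,\Psi_1,\Psi_2\}$.
\end{lemma}
\begin{proof}
We first show that a $U$-step lowers $\rho$ by at least $w(u,v)+\eta$, where
\[
\eta=\max\{0,(\dim V-b(q-u))/q\}.
\]
Project the span defining $\rho$ onto the coordinates $(\bx_j\circ\by_j,\bY\bx_j)$. The kernel contains all $\beta(\bX,\bY)$ with $\bx_j=0$, and their span maps onto the span for the new pair. So $\rho$ drops by at least the dimension of
\[
Z=\spn\{(\bx\circ\by_j,\bY\bx):\bx\in U_j,\ \bY\in V\}.
\]
Project $Z$ further onto $(\bx\circ\by_j,\by_j\T\bx)$. The kernel contains $\{0\}\times W$, where
\[
W=\spn\{\bY\bx:\bx\in U_j,\ \bY\in V,\ \by_j=0\}.
\]
Let $\chi=1$ if $uv>0$ and $\chi=0$ otherwise. We claim that the image has dimension at least $w(u,v)+\chi$. In the linear case its dimension is $uv$. In the orthogonal case put $i=\dim(U_j\cap V_j)$. The kernel of the map on $U_j\otimes V_j$ consists of the traceless symmetric tensors over $U_j\cap V_j$. The image therefore has dimension $uv$ if $i=0$, and $uv-\binom{i+1}2+1$ if $i\ge1$. This proves the claim, and so $\dim Z\ge w(u,v)+\chi+\dim W$.

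To bound $\dim W$, send each $\bY\in V$ with $\by_j=0$ to the map $U_j\to W$, $\bx\mapsto\bY\bx$. An element of the kernel has all rows in $U_j^\perp$, and is determined by any $b-1$ rows other than row $j$. Hence
\[
\dim V-v\le q\dim W+(b-1)(q-u).
\]
Together with $\chi\ge(u+v-q)/q$, this gives $\chi+\dim W\ge\eta$, as required. By symmetry, a $V$-step lowers $\rho$ by at least $w(u,v)+\eta'$, where
\[
\eta'=\max\{0,(av-K)/q\},\qquad K=aq-\dim U\ge0 .
\]

Both $\Psi_1$ and $\Psi_2$ vanish at the end of the peeling. It is thus enough to check that a step lowers each of them by at most $\eta$ or $\eta'$, respectively. For $\Psi_1$ the decreases are $(\dim V-b(q-u))/q$ and $(av-K)/q$. A $U$-step lowers $\Psi_2$ by $(u-q+1)\dim V/q$, which equals $\eta$ if $u=q$ and is nonpositive otherwise. A $V$-step lowers $\Psi_2$ by $(a-K)v/q$, which is zero if $v=0$ and at most $(av-K)/q$ otherwise.
\end{proof}

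\subsection{Choice of the peeling}

Put $\bar u=\dim U/a$ and $\bar v=\dim V/b$. Any $a$ rows determine an element of $U$, so at most $a-1$ indices have $u<\bar u$. Likewise, at most $b-1$ have $v<\bar v$. There is therefore always an index with
\begin{equation}\label{eq:good}
u\ge\bar u\quad\text{and}\quad v\ge\bar v .
\end{equation}

\begin{lemma}\label{lem:bilinear}
Let $f(u,v)$ be the sum of $\gamma uv$, with $\gamma\ge0$, and an affine function. Every $(a,b)$-pair has a peeling with $\sum_lf(u_l,v_l)\ge(a+b-1)f(\bar u,\bar v)$.
\end{lemma}
\begin{proof}
If $a=1$ then $u=\bar u$ at every index, and similarly for $b=1$. This settles $a=b=1$. Otherwise use induction, starting at an index satisfying \eqref{eq:good}. A $U$-step changes $\bar u$ to $\bar u'=(a\bar u-u)/(a-1)$, and
\[
(a-1)f(\bar u',\bar v)=af(\bar u,\bar v)-f(u,\bar v).
\]
The right side is zero when $a=1$. Average the inductive bounds for a first $U$-step and a first $V$-step, with weights proportional to $a-1$ and $b-1$. The better of the two is at least
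\[
f(u,v)+(a+b)f(\bar u,\bar v)-f(u,\bar v)-f(\bar u,v)
=(a+b-1)f(\bar u,\bar v)+\gamma(u-\bar u)(v-\bar v).
\]
The last term is nonnegative.
\end{proof}

This suffices for the linear case. For the exact threshold we first use up the excess of $s$ over $t$.

\begin{lemma}\label{lem:wedge}
In the orthogonal case, let $t\le s$ and consider an $(s,t)$-pair with $\dim U=sq-k$ and $\dim V=tq-k$. Put $\theta=k/(tq)\in[0,1]$. Some peeling satisfies
\[
\sum_lw(u_l,v_l)\ge(1-\theta^2)(p-1)g-(1-\theta)(2q-1)k .
\]
\end{lemma}
\begin{proof}
Here $\bar v=q(1-\theta)$. Begin with $\nu=s-t+1$ $U$-steps at indices with $v\ge\bar v$. These steps do not change $\bar v$.

The function $w$ is nondecreasing in $v$, so $w(u,v)\ge ui-\binom{i+1}2$ for all integers $0\le i\le v$. Average this over a random $i\in\{\lfloor\bar v\rfloor,\lceil\bar v\rceil\}$ with mean $\bar v$. This variable has the least variance among integer-valued variables with that mean. Its variance is therefore at most $\theta\bar v$, the variance of a binomial variable with parameters $q$ and $1-\theta$. In each of the first $\nu$ steps we obtain
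\begin{equation}\label{eq:first}
w(u,v)\ge\bar v\Big(u-\frac{\bar v+\theta+1}2\Big)=\bar v\Big(u-1-\frac{(1-\theta)(q-1)}2\Big).
\end{equation}

Let $U'$ be what remains of $U$. If $t\ge2$ we now have a $(t-1,t)$-pair. We have $w(u,v)\ge v(u-1)/2$, as one checks separately for $v\le u$ and $v>u$. By Lemma~\ref{lem:bilinear}, the remaining $2t-2$ steps can be chosen to contribute at least $\bar v(\dim U'-(t-1))$. If $t=1$, the peeling is already complete and this quantity is zero.

The values of $u$ in the first $\nu$ steps sum to $\dim U-\dim U'$. Using $\nu+t-1=s$ and $2s=p-1+\nu$, the total is at least
\[
\bar v\Big(sq-k-s-\frac{\nu(1-\theta)(q-1)}2\Big)=(1-\theta)\big((p-1+\nu\theta)g-kq\big).
\]
Finally, $\nu\ge p-1-2t$ and $2t\theta g=k(q-1)$, which gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:finish}

It is enough to treat $p=p^*$. For larger $p$, apply that case to every subset of $p^*$ indices containing the index $1$.

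Put $e=rq-s$. By (A), $e\ge2q^2>4g$, so
\[
t\le1+\frac{(s-1)g}{e-g}\le1+\frac{s-1}3\le s .
\]
For the pair in Lemma~\ref{lem:tangent} we have $\Psi_1=st-\theta tp$ and $\Psi_2=(1-\theta)(s-k)t$. Therefore
\begin{align*}
\max\{0,\Psi_1\}\ge(1-\theta)\Psi_1&=(1-\theta^2)st-(1-\theta)k\,(s+p)/q,\\
\Psi_2&=(1-\theta^2)st-(1-\theta)k\,(s+qt)/q .
\end{align*}
Set $r_0=2q-1+(s+\min\{p,qt\})/q$. Since $N=(p-1)g+st$, Lemmas~\ref{lem:peel} and \ref{lem:wedge} give
\begin{equation}\label{eq:key}
N-\rho(U,V)\le\theta^2N+(1-\theta)kr_0=k\Big(\theta\,\frac N{tq}+(1-\theta)r_0\Big).
\end{equation}

Inequality \eqref{eq:count} says exactly that $N/(tq)<r$. We also have $r_0\le r$, that is, $e\ge2q^2-q+\min\{p,qt\}$. If the minimum in (A) is $2s$, this follows from $p\le2s$. Otherwise $e\ge2q^2+\sqrt{sqg}$, and it follows from
\[
qt\le q+\frac{sqg}{e-g}\le q+\sqrt{sqg}.
\]
For $k\ge1$ we have $\theta>0$, so the right side of \eqref{eq:key} is less than $rk$. Lemma~\ref{lem:tangent} gives \eqref{eq:goal}, and Lemma~\ref{lem:zero} completes the proof. \qed

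\subsection{Proof of Theorem~\ref{thm:compl}}

Now $N=(p-1)(q^2-1)+st$. Apply Lemma~\ref{lem:bilinear} with $f=w$, and Lemma~\ref{lem:peel} with $\Psi_1=st-kp/q$. For $k\ge1$, Lemma~\ref{lem:tangent} gives
\[
\dim\cP_k\le(p-1)\Big(q^2-\Big(q-\frac ks\Big)\Big(q-\frac kt\Big)\Big)+\frac{kp}q
<k\Big(\frac{p(p-1)q}{st}+\frac pq\Big).
\]
So \eqref{eq:goal} holds under the first hypothesis. Under the second, the first holds for every subset of $2s$ indices. With Lemma~\ref{lem:zero}, this proves the statement about tuples.

A completion can be written as $\mathbfcal T'(i,:,j)=\bD'_j\ba'_i$, where $(\bD'_j)$ is a tuple of $n\times q$ matrices of rank at most $s$. The fibers observed at $x_j$ span the $q$-dimensional column space of $\bD_j$, so $\bD'_j$ has that column space. Thus $\bD'_j=\lambda_j\bD_j\bQ$. The observed fiber of sample $i$ gives $\lambda_{j(i)}\bQ\ba'_i=\ba_i$, and the formula follows. \qed

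\section{Nonuniqueness below the threshold}\label{app:nec}

We prove Theorem~\ref{thm:main}(ii). If $2\le p\le s$, every tuple has rank at most $s$, and we can multiply $\bD_2$ by any nonscalar orthogonal matrix. So let $p=s+t$ with $t\ge1$ and $te\le(p-1)g$, where $e=rq-s$.

\subsection{Reduction to the boundary case}

Let $\cV$ be the set of tuples in $(\RR^{r\times q})^p$ that have rank exactly $s$ and whose members have full column rank. Its dimension is $prq-te$. Generic parameters $(\mathbfcal G,\bc_1,\dots,\bc_p)$ map to $\cV$, with fibers of constant dimension $s^2$. It therefore suffices to show that the semialgebraic set $\cV_0\subset\cV$ of identifiable tuples has lower dimension. Suppose that it does not.

Send $(\bD_j)\in\cV_0$ and $\bR\in\{\bI\}\times O(q)^{p-1}$ to $(\bD_j\bR_j\T)$. By identifiability, two preimages of one tuple differ only by signs. The image thus has dimension $prq-te+(p-1)g$, and it lies in a space of dimension $prq$. This forces $te=(p-1)g$, and the image contains a nonempty open set $\mathcal O$.

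\subsection{Parity}

We use the following standard fact \cite[Chapter 5]{Hirsch}. For a real vector bundle of rank $N$ over a compact $N$-manifold without boundary, the number of zeros of a section transverse to the zero section has a parity that does not depend on the section.

Take $\cP$ with $\Gamma=O(q)$, and the bundle over $\cP$ with fiber $((\cE^\perp)^q)^r$. Its rank is $trq=te+st=N$. For any tuple $\bF\in(\RR^{r\times q})^p$, let $\bX^{(h)}$ collect the $h$th rows of its members, and define the section
\begin{equation}\label{eq:section}
\sigma_\bF(\bR,\cE)=\big((\bI-\bP_\cE)(\bX^{(h)}\star\bR)\big)_{h\in[r]} .
\end{equation}
At each point of $\cP$ this is a surjective linear function of $\bF$. By parametric transversality, we can choose $\bF\in\mathcal O$ such that $\sigma_\bF$ is transverse.

The sign group $\{1\}\times\{\pm1\}^{p-1}$ acts freely on $\cP$ by $(\bR,\cE)\mapsto((\epsilon_j\bR_j)_j,\diag(\epsilon)\cE)$. It acts on the bundle by multiplication with $\diag(\epsilon)$, and the sections \eqref{eq:section} are equivariant. Since $\bF\in\mathcal O$, the zeros of $\sigma_\bF$ form exactly one orbit. Let $\cP^+$ be the component of $\cP$ on which all $\det\bR_j=1$.

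\paragraph{Odd $q$.} The orbit meets $\cP^+$ in exactly one point. But the bundle is pulled back from $\Gr(s,p)$, whose dimension $st$ is less than the rank of the bundle. So it also has a section without zeros. This contradicts the invariance of parity.

\paragraph{Even $q$.} The sign group preserves each component of $\cP$, so the bundle and the sections descend to the quotient of $\cP^+$. Replacing $(\bF_j)$ by $(\bF_j\bQ_j)$, with $\bQ_1=\bI$ and $\bQ_j\in O(q)$, preserves transversality and moves the orbit of zeros to any prescribed component. We obtain two transverse sections over the quotient, one with a single zero and one with none. This is again a contradiction. \qed

\section{Correctness of the algorithm}\label{app:alg}

\paragraph{Recovering the functional factor.} Consider the linear map on symmetric $s\times s$ matrices that sends $\bc\bc\T$ to $\bB\bG(\bc)\bG(\bc)\T\bB\T$. It is injective for $\bG_\gamma=\be_\gamma\be_1\T$, a choice allowed by $r\ge s$. Hence it is injective for a generic core. Since $p\ge\binom{s+3}4$, no nonzero quartic form vanishes at all of the generic points $\bc_j$, and so no nonzero quadratic form does. We may therefore identify $\cW$ with the symmetric $s\times s$ matrices, and $\bSig_j$ with $\bc_j\bc_j\T$.

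For $\phi\in\Phi$, the quartic $\phi(\bc\bc\T,\bc\bc\T)$ vanishes identically. Differentiating it shows that
\[
\cW_j\supset\{\bc_j\by\T+\by\bc_j\T:\by\in\RR^s\}.
\]
Conversely, for $\by\perp\bc_j$ the quadratic form $\bS\mapsto(\bc_j\T\bS\bc_j)(\by\T\bS\by)-(\bc_j\T\bS\by)^2$ vanishes on all $\bc\bc\T$, so its polarization lies in $\Phi$. This forces $\by\T\bS\by=0$ for all $\bS\in\cW_j$ and $\by\perp\bc_j$. The inclusion is thus an equality.

So $\cW_j$ consists of the quadratic forms divisible by the linear form $\bc_j$. As $\bc_1$ and $\bc_j$ are independent for $j\ge2$, we get
\[
\bH_j=\lambda_j(\bc_1\bc_j\T+\bc_j\bc_1\T),\qquad\lambda_j\neq0,
\]
which also holds for $j=1$. The linear relations among the $\bH_j$ are exactly those among the $\lambda_j\bc_j$.

\paragraph{Aligning the slices.} Write $\bF_j=\bD_j\bQ_j$ with $\bQ_j\in O(q)$, and put $\bN_j=\bQ_j\bE_j/\lambda_j$. Apart from the normalization of $\bE_1$, the system in line 6 reads
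\[
\bG(\bc_j)\bN_j=\sum_{l=1}^s\mu_{jl}\,\bG(\bc_l)\bN_l\quad(j>s),\qquad\text{where }\bc_j=\sum_{l=1}^s\mu_{jl}\bc_l .
\]
Constant tuples $(\bN_j)$ always solve it. The coefficients are rational in the parameters, so these are generically the only solutions if this holds in one example.

Take $\bc_l=\be_l$ for $l\le s$ and $\bc_{s+l-1}=\be_1+\be_l$ for $2\le l\le s$. Set all remaining $\bc_j=\be_1$. This is possible because $p\ge2s-1$. Since $r\ge2q$, we can choose the core so that $[\bG_1\ \bG_l]$ has full column rank for $2\le l\le s$. The equation
\[
(\bG_1+\bG_l)\bN_{s+l-1}=\bG_1\bN_1+\bG_l\bN_l
\]
gives $\bN_1=\bN_{s+l-1}=\bN_l$, and the remaining equations give $\bN_j=\bN_1$.

Generically, then, $\bE_j=(\lambda_j/\lambda_1)\bQ_j\T\bQ_1$, and the output is $(\pm\bD_j\bQ_1)$. Every line of the algorithm is a linear system of polynomial size, a pivoted Cholesky factorization or a normalization. This proves Theorem~\ref{thm:alg}. \qed

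\section{Transfer error}\label{app:err}

\subsection{Stability of the alignment}

\begin{lemma}\label{lem:stable}
Under the hypotheses of Theorem~\ref{thm:main}(i), for a generic core there is $\kappa_1$ such that all $\bR\in\{\bI\}\times O(q)^{p-1}$ satisfy
\[
\max_j\min_\pm\|\bR_j\pm\bI\|\le\kappa_1\,d(\bR),
\]
where $d(\bR)$ is the Frobenius distance from $(\bD_j\bR_j)$ to the tuples of rank at most $s$.
\end{lemma}
\begin{proof}
By passing to subsets we may assume $p=p^*$. Let $\sigma$ be the section \eqref{eq:section} for the tuple $(\bG(\bc_j))$, so that $d(\bR)=\min_\cE\|\sigma(\bR,\cE)\|$. By Theorem~\ref{thm:main}(i), its zeros form the sign orbit of $\omega_0=((\bI,\dots,\bI),\cC)$. Its derivative at $\omega_0$ in the direction $\xi=(\bOm,\bDel)$ is $(L_\xi\bX^{(h)})_h$, where
\[
L_\xi:\cC^q\to(\cC^\perp)^q,\qquad L_\xi\bX=(\bI-\bP_\cC)(\bX\star\bOm)-\bDel\bX .
\]

We claim that this derivative is injective for a generic core. Stratify the tangent space by the rank $k$ of $L_\xi$. At a point of a stratum, let $U=\ker L_\xi$ and let $V$ be the orthogonal complement of the image in $(\cC^\perp)^q$. This is an $(s,t)$-pair with dimensions $sq-k$ and $tq-k$. A vector $\dot\xi$ tangent to the stratum satisfies $\langle\bY,L_{\dot\xi}\bX\rangle=0$ for $\bX\in U$ and $\bY\in V$, which is equation \eqref{eq:ell}. As in Lemma~\ref{lem:tangent}, the dimension of the stratum is at most the right side of \eqref{eq:key}. For $k\ge1$ this is less than $rk$, so no $\xi$ in the stratum annihilates a generic core. For $k=0$ the stratum is a linear space of dimension zero. This proves the claim.

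By equivariance, the derivative is injective at every zero. Since $\cP$ is compact, the distance from $\omega$ to the zero set is at most a constant times $\|\sigma(\omega)\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:err}}

We use two published facts. First, for $\bD,\bE\in\RR^{n\times q}$ with $\bD$ of full column rank,
\begin{equation}\label{eq:tu}
\min_{\bR\in O(q)}\|\bE-\bD\bR\|\le2\|\bE\bE\T-\bD\bD\T\|/\sigma_{\min}(\bD)
\end{equation}
\cite[Lemma 5.4]{Tu}. Second, if $r\ge q$ and $2s<rq-g$, then on a generic $s$-dimensional subspace of $\RR^{r\times q}$ the map $\bE\mapsto\bE\bE\T$ is injective up to sign \cite[Corollary 3.2]{BDES}.

For a generic core, the second fact applies to the $s$-dimensional space $\cL=\spn_\gamma\{\bB\bG_\gamma\}$. Comparing $\bE+\bF$ with $\bE-\bF$ shows that $\bE\bF\T+\bF\bE\T\neq0$ for nonzero $\bE,\bF\in\cL$. By compactness and bilinearity, there is $\kappa_2$ with
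\begin{equation}\label{eq:phase}
\|\bE-\bD\|\,\|\bE+\bD\|\le\kappa_2\|\bE\bE\T-\bD\bD\T\|\qquad(\bD,\bE\in\cL).
\end{equation}
The larger factor on the left is at least $\|\bD\|$. Moreover, $\|\bD(x)\|$ is bounded above and away from zero. Implied constants below depend only on $\mathbfcal G$, $\bc$ and $I$, and $\sup\delta$ is taken small.

\paragraph{Step 1.} Let $(\bE_j)$ be the minimizing tuple. The true tuple is feasible, so $\|\bE_j\bE_j\T-\bSig_j\|=O(\delta_I)$. By \eqref{eq:tu}, $\bE_j=\bD_j\bR_j+O(\delta_I)$ with $\bR_j\in O(q)$. A common orthogonal right factor commutes with all three steps, so we may assume $\bR_1=\bI$. Then $d(\bR)=O(\delta_I)$, and Lemma~\ref{lem:stable} gives $\bE_j=\pm\bD_j+O(\delta_I)$. The matrices $\bD_1,\dots,\bD_s$ are a basis of $\cL$, and $\dim\widehat\cL\le s$. Hence the orthogonal projectors onto $\widehat\cL$ and $\cL$ differ by $O(\delta_I)$.

\paragraph{Step 2.} The projection of $\bD(x)$ onto $\widehat\cL$ is feasible, so
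\[
\|\widehat\bD(x)\widehat\bD(x)\T-\bSig(x)\|=O(\delta_I+\delta(x)).
\]
In particular $\widehat\bD(x)$ is bounded, and so lies within $O(\delta_I)$ of its projection $\bE$ onto $\cL$. Applying \eqref{eq:phase} to $\bE$ and $\bD(x)$ gives
\[
\widehat\bD(x)=\epsilon(x)\bD(x)+O(\delta_I+\delta(x)),\qquad\epsilon(x)\in\{\pm1\}.
\]

\paragraph{Step 3.} By uniform continuity, for a fine partition the inner products $\langle\bD(x),\bD(z_l)\rangle$, $x\in(z_l,z_{l+1}]$, are bounded below by a positive constant. For small $\sup\delta$, the sign rule therefore forces $\epsilon(x)=\epsilon(z_l)$. By induction on $l$ the sign is constant, and it can be absorbed into $\bQ$. \qed

\end{document}
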